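# BILINEAR MODELS IN GENERALIZED HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction with statement of the problem

Duality for homogeneous programs with a bilinear constraint goes back to Eisenberg [3] and Schechter [16]. Nozawa [12] replaced the bilinear form by a separately semicontinuous saddle function. We ask whether his problems are really more general, or whether hidden variables turn each of them into a bilinear problem over locally compact cones.

Throughout, $P$ and $D$ are nonzero, pointed, closed convex cones in finite dimensional real spaces $X$ and $W$. The cone $D$ is the $Q^\circ$ of [12]. A *kernel* is a real valued function $\Psi$ on $P\times D$ which is upper semicontinuous and superlinear in the first variable, and lower semicontinuous and sublinear in the second. It is *bounded* if $|\Psi(x,w)|\le c|x||w|$ for some $c$. Let $f:P\to(-\infty,+\infty]$ be lower semicontinuous and sublinear, let $g:D\to[-\infty,+\infty)$ be upper semicontinuous and superlinear, and let $f(0)=g(0)=0$. Nozawa's problems are:

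(HP) Minimize $f$ on $S(g)=\{x\in P;\ g\le\Psi(x,\cdot)\text{ on }D\}$.

(DHP) Maximize $g$ on $S^*(f)=\{w\in D;\ \Psi(\cdot,w)\le f\text{ on }P\}$.

His reduction to a convex process [12; §2] may shrink the feasible sets, and his second duality theorem concerns a bilinear $\Psi$ and a locally compact $P$. We look for a reduction to that setting which loses nothing.

Let $X_1$ and $W_1$ be members of dual pairs, of any dimension, with their weak topologies. Let $P_1\subset X_1$ and $D_1\subset W_1$ be locally compact closed convex cones. Let $\pi:X_1\to X$ and $\rho:W_1\to W$ be continuous linear mappings, and let $B$ be a separately continuous bilinear form on $X_1\times W_1$. Denote by $S_1(g)$ and $S_1^*(f)$ the feasible sets of HP and DHP for $(B,P_1,D_1,f\circ\pi,g\circ\rho)$. We call $(B,P_1,D_1,\pi,\rho)$ a *bilinear model* of $\Psi$ if

(1.1) $\pi(P_1)=P$, $\rho(D_1)=D$, $P_1\cap\ker\pi=\{0\}$ and $D_1\cap\ker\rho=\{0\}$;

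(1.2) $\pi(S_1(g))=S(g)$ and $\rho(S_1^*(f))=S^*(f)$ for all $f$ and $g$.

A model preserves both values and the existence of optimal solutions. By (1.1) it also preserves the regularity condition

$$x\in S(0)\text{ and }f(x)\le0\ \text{ imply }\ x=0,$$

which is (3.5) of [12], and (4.3) there in the bilinear case. Only bounded kernels can have models (§2). We call $(P,D)$ *linearizable* if every bounded kernel on $P\times D$ has one.

Linearizability depends on the geometry of the cones. In §3 we prove it when $P$ and $D$ are finite products of polyhedral cones, second-order cones and cones of dimension at most three, among others. In §4 we give an explicit bounded semialgebraic kernel on $\mathcal S^3_+\times R^2_+$ which has no model; here $\mathcal S^n_+$ is the cone of real positive semidefinite matrices of order $n$. The same formula on $\mathcal S^2_+\times R^2_+$ has a model, but only an infinite dimensional one. It follows that a pair of symmetric cones, each of dimension at least two, is linearizable exactly when neither has an irreducible factor of rank at least three.

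The closest earlier result known to us goes in the opposite direction. Cox, Juditsky and Nemirovski [2; Lemma 1] show that eliminating compact hidden variables from a finite dimensional Lipschitz saddle problem leaves a separately semicontinuous saddle function. Our question is whether every such function arises from a bilinear problem in this way. The representations of Rockafellar [13; §39] and of Juditsky and Nemirovski [8] hide variables on one side only and do not require compactness. Fawzi [6] and Saunderson [15] separated $\mathcal S^3_+$ from second-order cones by means of lifts of sets. Their obstruction does not apply here, since $P_1$ and $D_1$ are arbitrary locally compact cones.

## 2. Max-min form of a model

We use the minimax theorem of Kneser and Fan [4].

**Theorem A.** *Let $C$ and $C'$ be nonempty convex sets, with $C$ compact. Let $F$ be a real function on $C\times C'$ which is concave and upper semicontinuous in the first variable and convex in the second. Then $\max_C\inf_{C'}F=\inf_{C'}\max_CF$.*

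Put $P_1(x)=P_1\cap\pi^{-1}(x)$ and $D_1(w)=D_1\cap\rho^{-1}(w)$.

**Proposition 1.** *Assume* (1.1). *Then the inverse images in $P_1$ and $D_1$ of compact subsets of $P$ and $D$ are compact. Condition* (1.2) *is equivalent to*

$$\Psi(x,w)=\max_{u\in P_1(x)}\ \min_{v\in D_1(w)}B(u,v)\qquad(x\in P,\ w\in D).\tag{2.1}$$

*In this case $\Psi$ is bounded.*

Proof. Take a closed convex neighborhood $N$ of $0$ such that $P_1\cap N$ is compact. Every ray of $P_1$ meets the compact set $P_1\cap\partial N$, on which $|\pi u|\ge\delta$ for some $\delta>0$. Hence $\{u\in P_1;|\pi u|\le\delta\}\subset N$. The first assertion follows by homogeneity, and likewise for $D_1$. By Theorem A, max and min in (2.1) may be interchanged.

Assume (1.2). For $w\ne0$ and $r\in R$, put $g(sw)=sr$ for $s\ge0$, and $g=-\infty$ elsewhere. Then $x\in S(g)$ means $\Psi(x,w)\ge r$, while $u\in S_1(g)$ means $B(u,\cdot)\ge r$ on $D_1(w)$. This gives (2.1), the case $w=0$ being trivial.

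Conversely assume (2.1). If $u\in S_1(g)$, then $g(w)\le\min_{D_1(w)}B(u,\cdot)\le\Psi(\pi u,w)$ for all $w\in D$, so $\pi u\in S(g)$. Now let $x\in S(g)$. For every $v\in D_1$ we have

$$\max_{u\in P_1(x)}B(u,v)\ge\Psi(x,\rho v)\ge g(\rho v).$$

Apply Theorem A to $B(u,v)-g(\rho v)$ on $P_1(x)\times\{v\in D_1;\ g(\rho v)>-\infty\}$. We obtain a point of $P_1(x)\cap S_1(g)$. The other half of (1.2) is symmetric.

Finally, the functionals $B(\cdot,v)$ with $v\in D_1$ and $|\rho v|\le1$ are pointwise bounded. By the Banach–Steinhaus theorem for compact convex sets [14; Theorem 2.9], they are uniformly bounded on $\{u\in P_1;|\pi u|\le1\}$. Thus $\Psi$ is bounded. ∎

Let $e$ and $e'$ be linear functionals which are positive on $P\setminus\{0\}$ and $D\setminus\{0\}$ respectively. Put

$$K=\{x\in P;\ e(x)=1\},\qquad L=\{w\in D;\ e'(w)=1\}.$$

REMARK. The difficulty lies in having local compactness and separate continuity together. The finitely supported positive measures on $K$ and $L$, with their resultants and $B(\mu,\nu)=\iint\Psi\,d\mu\,d\nu$, always satisfy (1.1) and (1.2), by Jensen's inequality. If $\Psi$ is continuous, one may use all positive Radon measures and obtain a model. If $\Psi$ is not separately continuous, neither is this form on Radon measures.

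We say that a nonzero cone $P'$ is *derived from* $P$ if $P'=A(P\cap X_0)$, where $X_0$ is a linear subspace and $A$ is a linear mapping with $P\cap X_0\cap\ker A=\{0\}$. Such a cone is closed and pointed.

**Proposition 2.** *If $(P,D)$ is linearizable, then so are $(D,P)$ and every pair $(P',D')$ of cones derived from $P$ and $D$ respectively.*

Proof. For $(D,P)$ we exchange the variables and change the signs of $\Psi$ and $B$. It therefore suffices to treat $(P',D)$.

Let $\Psi'$ be a bounded kernel on $P'\times D$. After multiplying $e$ by a constant, we have $|\Psi'(Ay,w)|\le e(y)e'(w)$ for $y\in P\cap X_0$ and $w\in D$. Define

$$\Psi(x,w)=\max\{\Psi'(Ay,w)-e(x-y)e'(w);\ y\in P\cap X_0,\ x-y\in P\}.$$

The admissible pairs $(x,y)$ form a closed convex cone on which $e(y)\le e(x)$. Hence $\Psi$ is upper semicontinuous and superlinear in $x$. As a supremum, it is lower semicontinuous and sublinear in $w$. Also $|\Psi(x,w)|\le e(x)e'(w)$. Superadditivity of $\Psi'$ shows that $\Psi(x,w)=\Psi'(Ax,w)$ for $x\in P\cap X_0$.

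Take a model of $\Psi$, and replace $P_1$ by $P_1\cap\pi^{-1}(X_0)$ and $\pi$ by $A\pi$. Then (1.1) and (2.1) hold for $\Psi'$. ∎

## 3. Existence theorem

A compact set $E$ not containing the origin has *finite contact* if every linear functional which is nonnegative on $E$ either vanishes on $E$ or has only finitely many zeros in $E$. A cone is *of finite contact* if it is generated, as a convex cone, by finitely many such sets. This class is closed under finite products, and it contains the following cones.

- Polyhedral cones: take single points for the sets $E$.
- Cones with a strictly convex base, in particular second-order cones: take the base.
- Cones of dimension at most three, such as the exponential cone: take the set of extreme points of a base. This set is closed, and a proper face contains at most two of its points.
- Cones of positive semidefinite Hankel matrices: take the closed moment curve.

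**Theorem 1.** *If $P$ and $D$ are of finite contact, or are derived from cones of finite contact, then every bounded kernel on $P\times D$ has a bilinear model.*

The proof has a topological part and a geometric part, which are joined by the following notion. Let $\mathcal A$ be a family of real functions on a compact metric space $L$, with $0\in\mathcal A$. We call $\mathcal A$ *compactly majorized* if there are a compact Hausdorff space $T$ and a continuous surjection $\tau:T\to L$ with this property. For each lower semicontinuous $q:L\to[0,1]$ and each $\varepsilon>0$, there is a set $\mathcal W$ of continuous functions $T\to[0,1]$, compact for pointwise convergence, such that

(3.1) $\gamma\le q\circ\tau+\varepsilon$ for all $\gamma\in\mathcal W$;

(3.2) if $a\in\mathcal A$ and $a\le q$, then $a\circ\tau\le\gamma$ for some $\gamma\in\mathcal W$.

**Lemma 1.** *Let $K$ and $L$ be any compact metric spaces. Let $\varphi:K\times L\to[0,1]$ be upper semicontinuous in the first variable and lower semicontinuous in the second. Let $\mathcal A$ and $\mathcal B$ be compactly majorized families on $L$ and $K$ respectively. Then there are compact Hausdorff spaces $U$ and $V$, continuous surjections $u\mapsto\bar u$ of $U$ onto $K$ and $v\mapsto\bar v$ of $V$ onto $L$, and a separately continuous $\beta:U\times V\to[0,1]$ such that*

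(3.3) *if $x\in K$, $a\in\mathcal A$ and $a\le\varphi(x,\cdot)$, then some $u$ with $\bar u=x$ satisfies $\beta(u,v)\ge a(\bar v)$ for all $v$;*

(3.4) *if $w\in L$, $b\in\mathcal B$ and $b\le1-\varphi(\cdot,w)$, then some $v$ with $\bar v=w$ satisfies $1-\beta(u,v)\ge b(\bar u)$ for all $u$.*

Proof. Let $\tau:T\to L$ and $\sigma:\Sigma\to K$ be the surjections belonging to $\mathcal A$ and $\mathcal B$. For each $k\ge1$ take a finite cover $\mathcal F_k$ of $K$ by nonempty closed sets of diameter at most $1/k$. For $F\in\mathcal F_k$, let $\mathcal W_{k,F}$ satisfy (3.1) and (3.2) with $q=\sup_{x\in F}\varphi(x,\cdot)$ and $\varepsilon=1/k$.

Let $U$ consist of all $u=(s,\gamma_1,\gamma_2,\dots)$ such that $s\in\Sigma$ and, for every $k$, some $F\in\mathcal F_k$ satisfies $\sigma(s)\in F$ and $\gamma_k\in\mathcal W_{k,F}$. This is a closed subset of the compact space $\Sigma\times\prod_k\bigcup_F\mathcal W_{k,F}$. Put $\bar u=\sigma(s)$. Exchanging the variables and using $1-\varphi$, we obtain in the same way a compact space $V$ of points $v=(t,\eta_1,\eta_2,\dots)$, with $\bar v=\tau(t)$. Both mappings are onto, because $0\in\mathcal A$ and $0\in\mathcal B$.

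The functions

$$G_k(u,v)=\min_{i\le k}\gamma_i(t),\qquad H_k(u,v)=\max_{i\le k}\,(1-\eta_i(s))$$

are separately continuous. The $G_k$ decrease to a function $G$, and the $H_k$ increase to a function $H$. By (3.1),

$$G_k(u,v)\le\sup\{\varphi(x,\bar v);\ d(x,\bar u)\le1/k\}+1/k.$$

Upper semicontinuity gives $G(u,v)\le\varphi(\bar u,\bar v)$. Symmetrically, $\varphi(\bar u,\bar v)\le H(u,v)$. Thus $G\le H$.

We now use the classical insertion formula (cf. Tong [17]). Put

$$\beta_k=\max_{i\le k}\min(G_i,H_i),\qquad\beta=\sup_k\beta_k.$$

Then $G\le\beta\le H$. Moreover $\beta\le\max(\beta_k,G_k)$, and the right side tends to $\max(\beta,G)=\beta$. So $\beta$ is both a supremum and an infimum of separately continuous functions, and is therefore separately continuous.

Given $x$ and $a$ as in (3.3), condition (3.2) lets us choose $u$ with $\bar u=x$ and $\gamma_k\ge a\circ\tau$ for all $k$. Then $\beta(u,v)\ge G(u,v)\ge a(\bar v)$. In the same way (3.4) follows from $\beta\le H$. ∎

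We turn to the geometric part. Let $D$ be of finite contact, with base $L$. After rescaling, the generating sets lie in $L$. Repeating each of them $\dim W$ times and using Carathéodory's theorem, we obtain sets $E_1,\dots,E_n\subset L$ of finite contact such that every point of $L$ is a convex combination of one point from each $E_k$.

Let $d=\dim W$. Binary expansion gives a continuous mapping $\Phi$, with finite fibres, of $(\{0,1\}^d)^{\mathbb N}$ onto a cube containing $L$. Put $\Delta_k=\Phi^{-1}(E_k)$. A *cylinder of length $m$* in $\Delta_k$ is a nonempty subset obtained by prescribing the first $m$ digits. For $t=(\lambda_k,\xi_k)_{k\le n}$ with $\lambda_k\ge0$ and $\xi_k\in\Delta_k$, put

$$\tau(t)=\sum_k\lambda_k\Phi(\xi_k)\in D.$$

Then $\tau$ maps the compact set $T=\{t;\ \sum\lambda_k=1\}$ onto $L$.

**Lemma 2.** *Let $0<c<c'$, let $\Gamma$ be a nonempty set of linear functionals which are nonnegative on $D$, and put*

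$$O=\{z\in D;\ \alpha(z)<c'\text{ for some }\alpha\in\Gamma\}.$$

*There is a pointwise compact set $\mathcal H$ of continuous functions $T\to[0,1]$, all vanishing outside $\tau^{-1}(O)$, such that for each $\alpha\in\Gamma$ some $h\in\mathcal H$ equals $1$ on $\{t\in T;\ \alpha(\tau(t))\le c\}$.*

Proof. Choose $0<\theta<1$ and $\delta>0$ with $\theta^{-2}(c+\delta)+n\delta<c'$. Put $r_j=\theta^{j-1}$ for $j\ge0$. A *box* is a set

$$R=\prod_k\big([0,r_{j_k}]\times N_k\big),$$

where $N_k$ is a cylinder in $\Delta_k$. We call it *good* if $\tau(R)\subset O$. A box lies in only finitely many boxes, so every good box lies in a maximal good box.

We use Dickson's lemma: every sequence in $\mathbb N^l$ has a subsequence which is nondecreasing in each coordinate. Applied to the $j_k$ and the lengths of the $N_k$, it shows that among infinitely many boxes with a common point, two are nested. Hence each point lies in only finitely many maximal good boxes. (This device is familiar from bases of subinfinite rank [9].)

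Enumerate the maximal good boxes as $R_1,R_2,\dots$. For a good box $R$, let $\iota(R)$ be the least $i$ with $R\subset R_i$. Then

(3.5) $\iota(R)\le\iota(R')$ whenever $R\subset R'$ and $R'$ is good.

If $R_i=\prod([0,r_{j_k}]\times N_k)$, choose a continuous $h_i:T\to[0,1]$ which vanishes outside $R_i$ and equals $1$ on $T\cap\prod([0,r_{j_k+1}]\times N_k)$.

For $\alpha\in\Gamma$ put $|\alpha|_k=\max_{E_k}\alpha$. All norms on the dual of the span of $E_k$ are equivalent. So there is $C>0$, independent of $\alpha$, such that the oscillation of $\alpha\circ\Phi$ on a cylinder of length $m$ in $\Delta_k$ is at most $C|\alpha|_k2^{-m}$. Let $m_k(\alpha)$ be the least $m\ge0$ for which this bound is at most $\delta$. Let $\mathcal R(\alpha)$ consist of the boxes on which $\alpha\circ\tau<c'$ and whose cylinders have lengths $m_k(\alpha)$. These boxes are good. Put

$$I(\alpha)=\{\iota(R);\ R\in\mathcal R(\alpha)\}.$$

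*Step 1. If $t\in T$ and $\alpha(\tau(t))\le c$, then $h_i(t)=1$ for some $i\in I(\alpha)$.*

If $\lambda_k>0$, choose $j_k$ with $r_{j_k+2}<\lambda_k\le r_{j_k+1}$. If $\lambda_k=0$, choose $j_k$ with $r_{j_k}|\alpha|_k\le\delta$. Let $N_k$ be the cylinder of length $m_k(\alpha)$ containing $\xi_k$. On the resulting box $R$,

$$\alpha\circ\tau\le\theta^{-2}\sum_k\lambda_k\big(\alpha(\Phi(\xi_k))+\delta\big)+n\delta<c'.$$

Thus $R\in\mathcal R(\alpha)$. Since $R\subset R_{\iota(R)}$ and $\lambda_k\le r_{j_k+1}$ for all $k$, we have $h_{\iota(R)}(t)=1$.

*Step 2. The closure $\mathcal I$ of $\{I(\alpha);\ \alpha\in\Gamma\}$ in $2^{\mathbb N}$ contains only finite sets.*

Otherwise there are $i_1<i_2<\cdots$, functionals $\alpha^s\in\Gamma$, and boxes $R^{p,s}\in\mathcal R(\alpha^s)$ for $p\le s$, with $\iota(R^{p,s})=i_p$. By a diagonal choice of a subsequence in $s$, we may assume the following.

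1. For each $k$, either $m_k(\alpha^s)$ is constant, or it tends to infinity. In the latter case we call $k$ *steep*. Then $|\alpha^s|_k\to\infty$, and we arrange that $\alpha^s/|\alpha^s|_k$ converges uniformly on $E_k$ to a linear functional $\alpha_k$.
2. For each $p$ and $k$, the index $j_k$ of $R^{p,s}$ tends to a limit $j_k^p\in\{0,1,\dots,\infty\}$.
3. For each $p$ and $k$, the $k$-th cylinder of $R^{p,s}$ converges to a single point $\xi_k^p$ if $k$ is steep, and is eventually a fixed cylinder $N_k^p$ otherwise.

For steep $k$, the functional $\alpha_k$ is nonnegative on $E_k$ with maximum $1$. By finite contact, the zero set $Z_k$ of $\alpha_k\circ\Phi$ in $\Delta_k$ is finite. If $j_k^p<\infty$, then $\alpha^s\circ\Phi$ is bounded on the $k$-th cylinder of $R^{p,s}$, uniformly in $s$. Hence $\xi_k^p\in Z_k$.

Let $\Lambda_p$ be the product over $k$ of the sets

$$\begin{cases}\{0\}\times\Delta_k&\text{if }j_k^p=\infty,\\ [0,r_{j_k^p}]\times\{\xi_k^p\}&\text{if }j_k^p<\infty\text{ and }k\text{ is steep},\\ [0,r_{j_k^p}]\times N_k^p&\text{otherwise.}\end{cases}$$

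Each point of $\tau(\Lambda_p)$ is a limit of points of the sets $\tau(R^{p,s})$. These sets lie in the compact set $\tau(R_{i_p})\subset O$. Therefore $\tau(\Lambda_p)\subset O$.

Only finitely many points $\xi_k^p$ and cylinders $N_k^p$ occur in the $\Lambda_p$. By Dickson's lemma there is an infinite set $J$, with least element $p_0$, such that for $p\in J$ the factors of $\Lambda_p$ have the same types, points and cylinders as those of $\Lambda_{p_0}$, and $j_k^p\ge j_k^{p_0}$ for all $k$.

In $\Lambda_{p_0}$, replace each $\{0\}$ by a short interval $[0,r_j]$, and each $\{\xi_k^{p_0}\}$ by a long cylinder containing it. Since $O$ is open in $D$, this can be done so as to give a good box $R^*$. For every $p\in J$ we have $R^{p,s}\subset R^*$ when $s$ is large. By (3.5), $i_p\le\iota(R^*)$ for all $p\in J$, which is impossible.

*Step 3.* For $I\in\mathcal I$ put $h_I=\max_{i\in I}h_i$, with $h_\emptyset=0$. By Step 2, $h_I$ is continuous. At each point of $T$ only finitely many $h_i$ are nonzero, so $I\mapsto h_I$ is continuous for pointwise convergence. Hence $\mathcal H=\{h_I;\ I\in\mathcal I\}$ is compact, and Step 1 gives the remaining property. ∎

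**Lemma 3.** *If $D$ is of finite contact, the restrictions to $L$ of the linear functionals form a compactly majorized family.*

Proof. Let $q:L\to[0,1]$ and $\varepsilon=1/N$ with $N$ a positive integer. Put

$$\Gamma=\{e'-a;\ a\text{ is linear and }a\le q\text{ on }L\}.$$

For $1\le i\le N$, let $\mathcal H_i$ be given by Lemma 2 with $c=i\varepsilon$ and $c'=(i+1)\varepsilon$. The set $\mathcal W$ of all functions

$$\gamma=\max_{1\le i\le N}\big(1-(i-1)\varepsilon\big)h^i\qquad(h^i\in\mathcal H_i)$$

is pointwise compact. If $h^i(t)>0$, then $q(\tau(t))>1-(i+1)\varepsilon$. Hence $\gamma\le q\circ\tau+2\varepsilon$.

Given a linear $a\le q$, choose each $h^i$ as in Lemma 2 for $\alpha=e'-a$. If $a(\tau(t))\ge0$, then $(i-1)\varepsilon\le\alpha(\tau(t))\le i\varepsilon$ for some $i$. Thus $\gamma(t)\ge1-(i-1)\varepsilon\ge a(\tau(t))$. Where $a(\tau(t))<0$, the inequality $\gamma(t)\ge a(\tau(t))$ is trivial. ∎

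To pass from $\beta$ to a bilinear form we need a theorem of Glicksberg [7; Theorems 1.2 and 3.1].

**Theorem B.** *Let $\beta$ be bounded and separately continuous on a product $U\times V$ of compact Hausdorff spaces, and let $\mu$ and $\nu$ be Radon measures on $U$ and $V$. Then $\int\beta(u,\cdot)\,d\mu(u)$ and $\int\beta(\cdot,v)\,d\nu(v)$ are continuous, and the two iterated integrals are equal.*

Proof of Theorem 1. By Proposition 2 we may assume that $P$ and $D$ are of finite contact. By (2.1), the existence of a model is unaffected if we multiply $\Psi$ by a positive constant or add a multiple of $e(x)e'(w)$. So we may assume $0\le\Psi\le1$ on $K\times L$. By Lemma 3 we can apply Lemma 1 to $\Psi$, with the linear functionals as $\mathcal A$ and $\mathcal B$.

Let $X_1$ and $W_1$ be the spaces of Radon measures on $U$ and $V$, in duality with $C(U)$ and $C(V)$. Their positive cones $P_1$ and $D_1$ are locally compact. Put

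$$\pi\mu=\int\bar u\,d\mu,\qquad\rho\nu=\int\bar v\,d\nu,\qquad B(\mu,\nu)=\iint\beta\,d\mu\,d\nu.$$

The form $B$ is separately continuous by Theorem B. Condition (1.1) holds because $U\to K$ and $V\to L$ are onto, $e(\pi\mu)=\mu(U)$ and $e'(\rho\nu)=\nu(V)$.

Let $x\in K$ and $w\in L$. If $a$ is a linear minorant of $\Psi(x,\cdot)$, then (3.3) gives a point mass $\delta_u\in P_1(x)$ with $B(\delta_u,\nu)\ge a(w)$ for all $\nu\in D_1(w)$. Since $\Psi(x,\cdot)$ is the supremum of its linear minorants,

$$\max_{P_1(x)}\min_{D_1(w)}B\ge\Psi(x,w).$$

If $b$ is a linear majorant of $\Psi(\cdot,w)$, we apply (3.4) to $e-b$. Taking the infimum over $b$, we get

$$\min_{D_1(w)}\max_{P_1(x)}B\le\Psi(x,w).$$

Thus (2.1) holds on $K\times L$, and by homogeneity on $P\times D$. Proposition 1 completes the proof. ∎

Lemma 1 also applies to the semicontinuous games for which Mertens [10] proved a minimax theorem. When the fibres need not be convex, no geometric condition is required.

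**Corollary.** *Let $K$ and $L$ be compact metric spaces. Let $\varphi$ be a bounded function on $K\times L$, upper semicontinuous in the first variable and lower semicontinuous in the second. Then there are continuous surjections of compact Hausdorff spaces $U\to K$ and $V\to L$, and a bounded separately continuous $\beta$ on $U\times V$, such that*

$$\varphi(x,w)=\max_{\bar u=x}\min_{\bar v=w}\beta(u,v)=\min_{\bar v=w}\max_{\bar u=x}\beta(u,v).$$

Proof. We may assume $0\le\varphi\le1$. Let $\mathcal A$ consist of the functions $r1_{\{w\}}$ with $0\le r\le1$ and $w\in L$. We show that it is compactly majorized, with $T=L$.

Given $q$ and $\varepsilon=1/N$, put $O_i=\{q>(i-2)\varepsilon\}$ for $1\le i\le N$. Choose continuous functions $h_{ij}:L\to[0,1]$, vanishing outside $O_i$, such that at each point of $O_i$ some $h_{ij}$ equals $1$ and only finitely many are nonzero. Functions of the distance to $L\setminus O_i$, cut off on dyadic shells, will do; if $O_i=L$, take the constant $1$. The functions $i\varepsilon h_{ij}$, together with $0$, form a pointwise compact set. It satisfies (3.2), and (3.1) with $2\varepsilon$.

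Define $\mathcal B$ on $K$ in the same way. Now apply (3.3) to $\varphi(x,w)1_{\{w\}}$ and (3.4) to $(1-\varphi(x,w))1_{\{x\}}$. ∎

## 4. Nonexistence theorem

Write an element of $\mathcal S^{n+1}_+$ as $x=\begin{pmatrix}x_0&y^T\\y&C\end{pmatrix}$, where $y\in R^n$. Put

$$a(x)=\sup_{z\in R^n}\{2\langle y,z\rangle-\langle Cz,z\rangle\},\qquad b(x)=\operatorname{tr}C.$$

The function $a$ is lower semicontinuous and sublinear, and $0\le a(x)\le x_0$. Also $b(x)=0$ implies $a(x)=0$. For $w=(w_1,w_2)\in R^2_+$ define

$$\Psi_n(x,w)=-\frac{a(x)^2\,w_1w_2}{b(x)w_1+a(x)w_2},\tag{4.1}$$

with the value $0$ when the numerator vanishes.

For fixed $x$, the quotient is continuous and superlinear in $w$. For fixed $w$, it is a continuous sublinear function of $(a,b)\in R^2_+$ which is nondecreasing in $a$. Hence it is lower semicontinuous and sublinear in $x$. Finally $|\Psi_n(x,w)|\le x_0w_1$. Thus $\Psi_n$ is a bounded semialgebraic kernel on $\mathcal S^{n+1}_+\times R^2_+$.

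We shall use Namioka's theorem [11], in the following form.

**Theorem C.** *Let $B$ be a separately continuous real function on a product $F\times L_1$ of compact Hausdorff spaces. Then $u\mapsto B(u,\cdot)$, as a mapping into $C(L_1)$ with the supremum norm, is continuous at each point of a dense subset of $F$.*

**Theorem 2.** (1) *The kernel $\Psi_1$ on $\mathcal S^2_+\times R^2_+$ has a bilinear model. In each of its models, both $X_1$ and $W_1$ are infinite dimensional.*

(2) *The kernel $\Psi_2$ on $\mathcal S^3_+\times R^2_+$ has no bilinear model.*

Proof. Suppose that $\Psi_n$ has a model. Let $\mathbb B$ be the closed unit ball of $R^n$. For $p\in\mathbb B$, let $x(p)$ be the rank one matrix with $x_0=1$, $y=p$ and $C=pp^T$. By Proposition 1, the sets

$$F=\{u\in P_1;\ \pi u\in x(\mathbb B)\text{ and }B(u,\cdot)\ge0\text{ on }D_1(1,0)\},$$

$$L_1=\{v\in D_1;\ \rho v=(1,t)\text{ for some }0\le t\le1\}$$

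are compact. We say that $u$ lies *over* $p$ if $\pi u=x(p)$. Since $\Psi_n(\cdot,(1,0))=0$, formula (2.1) shows that $F$ has a point over every $p\in\mathbb B$. We claim:

(4.2) Let $0<t\le1$. Suppose that $p_1,\dots,p_l$ satisfy $|p_i|^2\le t$ and lie on an affine hyperplane missing the origin. Then some $v\in D_1(1,t)$ satisfies $B(u,v)\le-1/2$ for all $u\in P_1$ over any of the $p_i$.

Indeed, choose $z$ with $\langle p_i,z\rangle=1$ for all $i$. If $x$ is a convex combination of the $x(p_i)$, this $z$ shows that $a(x)=1$, while $b(x)\le t$. Hence

$$\Psi_n(x,(1,t))=-\frac{t}{b(x)+t}\le-\frac12.$$

Put $f(x)=-x_0/2$ on the cone generated by the $x(p_i)$, and $f=+\infty$ elsewhere. Then $(1,t)\in S^*(f)$, and (1.2) gives (4.2).

(1) A model exists by Theorem 1, since $\mathcal S^2_+$ is three dimensional. If $X_1$ or $W_1$ is finite dimensional, then $B$ is jointly continuous. For $0<p\le1$ take $u_p\in F$ over $p$. By (4.2) there is $v_p\in D_1(1,p^2)$ with $B(u_p,v_p)\le-1/2$. A cluster point $(u,v)$ of $(u_p,v_p)$ as $p\to0$ satisfies $u\in F$, $v\in D_1(1,0)$ and $B(u,v)\le-1/2$. This contradicts the definition of $F$.

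(2) Let $n=2$. Following a standard argument for compact valued mappings (cf. [1]), use Zorn's lemma to choose a minimal closed set $F_0\subset F$ which still has a point over every $p\in\mathbb B$. Call an open set $O\subset\mathbb B$ *small* if

$$|B(u,v)-B(u',v)|\le1/4$$

for all $v\in L_1$ and all $u,u'\in F_0$ lying over points of $O$.

Every nonempty open set $O_0\subset\mathbb B$ contains a nonempty small set. To see this, apply Theorem C on $F_0\times L_1$. The part of $F_0$ over $O_0$ contains a nonempty open subset $N$ of $F_0$ on which $u\mapsto B(u,\cdot)$ has oscillation at most $1/4$. Let $O$ be the set of points over which $F_0\setminus N$ has no element. It is open by compactness and nonempty by minimality. It is small and contained in $O_0$.

Thus the union $\Omega$ of all small sets is open and dense in $\mathbb B$. For each $j$, the unit vectors $\omega$ such that $r\omega\in\Omega$ for some $0<r<1/j$ form a dense open subset of the circle. By Baire's theorem there are a unit vector $\omega$ and numbers $r_j>0$ with $r_j\to0$ and $p_j=r_j\omega\in\Omega$. Choose $u_j\in F_0$ over $p_j$.

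Fix $0<t\le1$, and let $J$ be a finite set of indices with $r_j^2<t$. Let $\omega'$ be a unit vector orthogonal to $\omega$. For sufficiently small $\delta>0$, each point $p_j'=p_j+\delta\omega'$, $j\in J$, lies in a common small set with $p_j$ and satisfies $|p_j'|^2<t$. These points lie on a line missing the origin, and $F_0$ has an element over each of them. By (4.2) and smallness, some $v\in D_1(1,t)$ satisfies $B(u_j,v)\le-1/4$ for all $j\in J$. Since $D_1(1,t)$ is compact, there is $v_t\in D_1(1,t)$ with

$$B(u_j,v_t)\le-1/4\qquad\text{whenever }r_j^2<t.$$

Let $u\in F_0$ be a cluster point of $\{u_j\}$. Continuity in the first variable gives $B(u,v_t)\le-1/4$ for every $t$. Let $v\in L_1$ be a cluster point of $v_t$ as $t\to0$. Then $v\in D_1(1,0)$, and continuity in the second variable gives $B(u,v)\le-1/4$. This contradicts $u\in F$. ∎

The two theorems settle the question for closed symmetric cones.

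**Theorem 3.** *Let $P$ and $D$ be symmetric cones, each of dimension at least two. Every bounded kernel on $P\times D$ has a bilinear model if and only if all irreducible factors of $P$ and of $D$ have rank at most two.*

Proof. We use the classification of symmetric cones [5]. The irreducible ones of rank at most two are the ray and the second-order cones. So the condition is sufficient by Theorem 1.

An irreducible symmetric cone of rank at least three consists of the positive semidefinite Hermitian matrices of order at least three over the reals, the complex numbers or the quaternions, or of order three over the octonions. Its intersection with the real matrices supported in a corner of order three is $\mathcal S^3_+$. Hence $\mathcal S^3_+$ is derived from any cone with such a factor. Also $R^2_+$ is derived from every pointed cone of dimension at least two. If $P$ or $D$ had such a factor and $(P,D)$ were linearizable, Proposition 2 would make $(\mathcal S^3_+,R^2_+)$ linearizable, contrary to Theorem 2. ∎

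REMARK. We have not characterized the linearizable pairs among all cones. By Theorems 1 and 2, the least dimension of a cone $P$ for which $(P,R^2_+)$ is not linearizable is four, five or six.
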